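# A Short Proof that k-Means Prohibits Oligarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman, Ben-David, Loker and Sabato proved that a small adversarial set has limited influence on how k-means, k-medians and k-medoids partition separated, balanced data. We derive their theorem by averaging a single inequality over pairs of points. The proof needs no auxiliary lemmas, treats the three objectives together, works in any metric space, and gives a smaller bound.

## 1 Introduction

Why should a few added points be unable to overturn the k-means clustering of well-clusterable data? Ackerman, Ben-David, Loker and Sabato [1] call a small set with such power an *oligarchy*. Their main theorem rules out oligarchies for k-means, k-medians and k-medoids. It bounds the fraction of pairs of original points on which the clusterings found before and after the addition disagree.

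We give a direct explanation. Two clusterings can disagree on a pair only if one of them puts the pair in a common cluster. If the two points are far apart, at least one of them is then far from its center, and a cheap clustering cannot afford this often. On the other hand, separated and balanced data has few pairs that are close together. Writing this down as an inequality and taking its average proves the theorem.

Section 2 compares this argument with earlier work, and Section 3 fixes the setting. The theorem is stated in Section 4, along with a refinement for clusters of nearly equal size. Section 5 contains the proofs.

## 2 Previous Work

The only earlier proof we know is the one in [1], which has four stages.

1. It introduces *cost-optimal* clusterings, a notion of stability, and reduces robustness to the existence of one (Definition 5.1 and Lemma 5.2). This requires a bound on the location of optimal centers.
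2. From any clustering far from the separated one, it extracts many disjoint pairs that have been wrongly merged (Lemma 5.3).
3. It uses these pairs to show that the separated clustering is cost-optimal (Lemma 5.4).
4. It chooses the stability parameters so that the lemmas fit together.

Three ingredients of our proof come from [1]: bounding the optimal cost by appending the new points to one cluster, applying the triangle inequality through a shared center, and using balance to discard the pairs inside a separated cluster. What changes is the accounting. In an average over *all* pairs each point has the same weight, so no disjoint family has to be extracted. We also compare the two outputs directly and use data points as trial centers. This removes the stability notion, its parameters, and the bound on optimal centers.

The averaging step is Markov's inequality. Applying it to the costs of individual points is standard; see, for example, Balcan, Blum and Gupta [2]. Meilă [6] and Li and Cao [5] show that clusterings of low cost are close in misclassification distance. Their results need other hypotheses, namely a spectral condition in [6] and control of the displacement of the centers in [5]. Ben-David and Haghtalab [3] study how to modify center-based algorithms so that they tolerate added points. Our proofs do not invoke any of these results.

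## 3 Notation and Definitions

Let $(E,d)$ be a metric space. The data is a finite set $X=Y\cup O\subseteq E$ of diameter at most 1, where $Y$ is the original data and $O$ is the added set. This includes the setting of [1, Section 5], where $d$ comes from a norm.

A *$k$-clustering* of a set is a partition $C=\{C_1,\dots,C_k\}$ of it into $k$ clusters. The notation $x\sim_C y$ means that $x$ and $y$ share a cluster. The *diameter* of $C$ is the largest distance between two such points. For a clustering $D$ of $X$, we write $D|Y$ for the partition it induces on $Y$. The *Hamming distance* between two partitions of $Y$ is
$$\Delta(D,D')=\Pr\big[\text{exactly one of } x\sim_D y \text{ and } x\sim_{D'}y \text{ holds}\big].$$
Here and below, probabilities refer to a uniformly random ordered pair $(x,y)$ of distinct points of $Y$.

Given a $k$-clustering of $Z\subseteq X$ and a center for each cluster, let $f(z)$ be the center of the cluster containing $z$. The *cost* is
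$$\sum_{z\in Z}d(z,f(z))^p,$$
with $p=2$ for k-means and $p=1$ for k-medians and k-medoids. For k-medoids each center must belong to its own cluster. For the other two objectives it may be any point of $E$. The output $\mathcal A(Z)$ is a $k$-clustering that, with suitable centers, has minimum cost. As in [1], the minimum is taken to exist. Ties may be broken arbitrarily.

The following notions are from [1], where separability is credited to Epter, Krishnamoorthy and Zaki [4].

**Definition 3.1 ($\delta$-Robust).** The set $Y$ is *$\delta$-robust* to $O$ with respect to $\mathcal A$ when $\Delta(\mathcal A(Y),\mathcal A(X)|Y)\le\delta$.

**Definition 3.2 ($\alpha$-Separable).** A clustering of diameter $s$ is *$\alpha$-separable* when any two points in different clusters are at distance greater than $\alpha s$.

**Definition 3.3 ($\beta$-Balanced).** A clustering of $Y$ is *$\beta$-balanced* when no cluster has more than $\beta|Y|$ points.

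## 4 Main Results

**Theorem 4.1.** *Fix $\alpha>0$, $\beta\in[\frac1k,1]$ and $s\in(0,1]$, and suppose that $Y$ has an $\alpha$-separable, $\beta$-balanced $k$-clustering $C$ of diameter $s$. If $\mathcal A$ is k-means, k-medians or k-medoids, then $Y$ is $(\eta+\beta)$-robust to $O$ with respect to $\mathcal A$, where*
$$\eta=\frac{4p}{\alpha^p}\left(1+\frac{|O|}{2|Y|s^p}\right).$$

Under the same hypotheses, Theorem 4.1 of [1] gives the bound
$$\frac{4p}{\alpha^p}\left(1+\frac{2^p|O|}{|Y|s^p}\right)+2k\beta^2 .$$
Since $\frac12\le 2^p$ and $\beta\le k\beta^2$, our statement implies theirs for every value of the parameters. The term involving $O$ is smaller by a factor of $2^{p+1}$, and the balance term by a factor of $2k\beta\ge2$.

Neither bound falls below $1/k$, however well separated the data is. A small addition to the proof removes this floor when the clusters have nearly equal size.

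**Proposition 4.2.** *In the setting of Theorem 4.1, $Y$ is also $\delta$-robust to $O$ with respect to $\mathcal A$ for*
$$\delta=2\eta+\frac{2|Y|}{|Y|-1}\left(\beta-\frac1k\right).$$

In particular, perfectly balanced data is $2\eta$-robust. This is informative even for $k=2$, where the bound of [1] always exceeds 1.

## 5 Methods that Prohibit Oligarchies

### 5.1 k-means, k-medians and k-medoids

*Proof of Theorem 4.1.* Let $n=|Y|$, which is at least 2 since $s>0$. Let $f$ and $g$ send each point to its center in the optimal solutions for $Y$ and for $X$, respectively. For $y\in Y$, set
$$w(y)=d(y,f(y))^p+d(y,g(y))^p .$$

Choosing any point of each $C_i$ as its center gives a solution for $Y$ of cost at most $ns^p$. Adding $O\setminus Y$ to $C_1$ and keeping the centers gives a solution for $X$ of cost at most $ns^p+|O|$. All three objectives allow these solutions, so by optimality
$$\sum_{y\in Y}w(y)\le 2ns^p+|O|. \tag{1}$$

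Call a pair $x,y\in Y$ *joined* if it lies in one cluster of $\mathcal A(Y)$ or in one cluster of $\mathcal A(X)$. Every pair satisfies
$$\mathbf 1[x,y\text{ joined}]\;\le\;\mathbf 1[x\sim_C y]+\frac{p\,\big(w(x)+w(y)\big)}{(\alpha s)^p}. \tag{2}$$
Indeed, the only case to check is a joined pair with $x\nsim_C y$. Such a pair shares a center $c$ in one of the two optimal solutions. Separability, the triangle inequality, and $(a+b)^p\le p(a^p+b^p)$ for $p\in\{1,2\}$ then give
$$(\alpha s)^p<d(x,y)^p\le p\big(d(x,c)^p+d(y,c)^p\big)\le p\big(w(x)+w(y)\big).$$

Now average (2) over the random pair $(x,y)$. Given $x$, at most $\beta n-1$ of the other $n-1$ points share its cluster in $C$. Each of $x$ and $y$ is uniform on $Y$, so (1) yields
$$\Pr[x,y\text{ joined}]\;\le\;\frac{\beta n-1}{n-1}+\frac{2p\,(2ns^p+|O|)}{n(\alpha s)^p}\;=\;\frac{\beta n-1}{n-1}+\eta. \tag{3}$$
This is at most $\beta+\eta$, because $\beta\le1$. The two outputs can disagree only on joined pairs, so $\Delta(\mathcal A(Y),\mathcal A(X)|Y)\le\beta+\eta$. □

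**Remark 5.1.** Optimality enters only through (1). If both outputs are instead within a factor $\gamma$ of the optimal cost, the same proof gives the bound $\gamma\eta+\beta$.

**Remark 5.2.** The proof keeps the centers of $\mathcal A(X)$ even when they lie in $O$. It therefore avoids the step in [1, Lemma 5.2] asserting that restriction to $Y$ does not increase cost. That step can fail for k-medoids, since a medoid may be deleted. For example, under the $\ell_1$ norm the cluster $\{0,e_1/2,e_2/2,e_3/2\}$ has medoid cost $3/2$, and deleting $0$ raises the cost to $2$.

### 5.2 Clusters of nearly equal size

The proof above counts every joined pair as a disagreement. For the refinement, we use the fact that each output must put many pairs together, which forces the two outputs to overlap.

*Proof of Proposition 4.2.* Let $n=|Y|$, $D=\mathcal A(Y)$ and $D'=\mathcal A(X)|Y$. Each of these partitions has at most $k$ clusters. If the clusters of either one have sizes $n_i$, then by the Cauchy–Schwarz inequality it puts the random pair together with probability
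$$\frac{\sum_i n_i^2-n}{n(n-1)}\ge\frac{n/k-1}{n-1}.$$
By inclusion–exclusion and (3),
$$
\begin{aligned}
\Delta(D,D')&=2\Pr[x,y\text{ joined}]-\Pr[x\sim_D y]-\Pr[x\sim_{D'}y]\\
&\le 2\eta+2\,\frac{\beta n-1}{n-1}-2\,\frac{n/k-1}{n-1}
=2\eta+\frac{2n}{n-1}\left(\beta-\frac1k\right).\qquad\square
\end{aligned}
$$
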